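\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\x}{\bm{x}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Fixed-Size EUAF Networks:\\ Three Hidden Layers Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the least depth at which a network of fixed size, activated by the elementary universal activation function (EUAF), approximates every continuous function on $[a,b]^d$. Shen, Yang, and Zhang obtained this property with depth $11$ and width $36d(2d+1)$. We prove that the least depth is three in every dimension. Three hidden layers suffice with $4d^2+3d+6$ neurons in total, and also with $O(d^2/\log d)$ neurons. Two hidden layers of any fixed width cannot approximate $e^{x_1}$, even in measure, although they fit every finite data set to any accuracy. We then show that the least width is $d+1$ or $d+2$ when the depth may depend on $d$. Finally, three hidden layers with $2d+2$ neurons suffice in $L^p$ for $p<\infty$.
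\end{abstract}

\section{Introduction}

With the usual activation functions, a neural network has to grow as the required error decreases. Certain activations behave differently: one architecture reaches every accuracy for every continuous target, and only its parameters change. A particularly simple continuous example is the EUAF of Shen, Yang, and Zhang \cite{SYZ22}, which joins a triangular wave to the softsign function. Their construction composes eleven hidden layers. In this paper we find the exact number of layers that is needed, and we find the least width up to one neuron.

\subsection{Main Results}

Let $\tau(t)=\operatorname{dist}(t,2\Z)$ be the triangular wave. The EUAF is
\[
\sigma(t)=\begin{cases}\tau(t), & t\ge 0,\\ t/(1-t), & t<0.\end{cases}
\]
An EUAF network with hidden widths $(N_1,\dots,N_L)$ is a function
\[
\phi=\mathcal L_L\circ\sigma\circ\mathcal L_{L-1}\circ\cdots\circ\sigma\circ\mathcal L_0,
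\]
where $\mathcal L_i:\R^{N_i}\to\R^{N_{i+1}}$ is affine, $N_0=d$, $N_{L+1}=1$, and $\sigma$ acts on each entry. Its depth is $L$ and its width is $\max_{1\le i\le L}N_i$. Fix $a<b$, and let $\HH_d(N,L)$ consist of the restrictions to $[a,b]^d$ of the networks of width at most $N$ and depth at most $L$.

The main theorem of \cite{SYZ22} says that $\HH_d(36d(2d+1),11)$ is dense in $C([a,b]^d)$. Our first result lowers the depth and the width together.

\begin{theorem}\label{thm:three}
For each $d\ge1$ there are widths $(N_1,N_2,N_3)$ with the following property. For every $f\in C([a,b]^d)$ and $\varepsilon>0$, some EUAF network $\phi$ with these hidden widths satisfies
\[
|\phi(\x)-f(\x)|<\varepsilon\quad\text{for all }\x\in[a,b]^d .
\]
The widths can be chosen in either of two ways:
\begin{enumerate}
\item[(i)] $(N_1,N_2,N_3)=(4d^2-d+1,\ 2d+2,\ 2d+3)$;
\item[(ii)] $N_1+N_2+N_3\le(8+o(1))\,d^2/\ln d$ as $d\to\infty$.
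\end{enumerate}
\end{theorem}

For $d=1$ the widths are $(4,4,5)$, compared with five layers of width $36$ in \cite{SYZ22}. Our second result shows that no further layer can be removed, however large the fixed width is.

\begin{theorem}\label{thm:two}
Fix $N$, and suppose that a sequence in $\HH_d(N,2)$ converges in measure to $f\in C([a,b]^d)$. Then, for almost every $(x_2,\dots,x_d)$, each subinterval of $[a,b]$ contains an interval on which $x_1\mapsto f(\x)$ is a rational function.
\end{theorem}

The theorem excludes every function $P(\x)+ce^{x_1}$ with $P$ a polynomial and $c\ne0$. These functions are dense, so $\HH_d(N,2)$ is nowhere dense in $C([a,b]^d)$ and in $L^p([a,b]^d)$, $1\le p<\infty$. Together with Theorem~\ref{thm:three}, this gives the optimal depth.

\begin{corollary}\label{cor:depth}
Let $X$ be $C([a,b]^d)$ or $L^p([a,b]^d)$ with $1\le p<\infty$. There exists $N$ such that $\HH_d(N,L)$ is dense in $X$ if and only if $L\ge3$.
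\end{corollary}

One may instead minimize the width, while keeping the depth independent of the target and the error.

\begin{theorem}\label{thm:width}
There is $L_d=O(d^4)$ such that $\HH_d(d+2,L_d)$ is dense in $C([a,b]^d)$. For no $L$ is $\HH_d(d,L)$ dense in $C([a,b]^d)$.
\end{theorem}

The results of \cite{SYZ22} on Lebesgue spaces and on classification improve as well. The latter uses depth $12$ there.

\begin{theorem}\label{thm:Lp}
EUAF networks with hidden widths $(2d,1,1)$ are dense in $L^p([a,b]^d)$ for $1\le p<\infty$.
\end{theorem}

\begin{corollary}\label{cor:class}
Let $E_1,\dots,E_J\subseteq\R^d$ be disjoint compact sets and $r_1,\dots,r_J\in\Q$. Some EUAF network with hidden widths $(N_1,N_2,N_3,2)$, where $N_1,N_2,N_3$ are as in Theorem~\ref{thm:three}, equals $r_j$ on $E_j$ for every $j$.
\end{corollary}

\begin{remark}
Depth $3$ and width $d+2$ are attained by different networks. As in \cite{SYZ22}, the parameters may be very large, and we give no bound on them. We count layers and neurons, and do not claim to improve the $O(d^2)$ count of nonzero parameters in \cite{SYZ22}.
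\end{remark}

\subsection{Related Work}

Maiorov and Pinkus \cite{MP99} used the Kolmogorov superposition theorem to obtain fixed-size universal networks with two hidden layers. Their activation stores a dense sequence of functions in its graph and is not elementary. Yarotsky \cite{Yar21} found elementary examples by combining irrational windings of the torus with shifted grids and partitions of unity. The EUAF theorem \cite{SYZ22} uses these ingredients and gives explicit sizes. Maiti, Michelle, and Yang \cite{MMY24} reduced the number of distinct parameters to $O(d)$ by evaluating subnetworks repeatedly. They also showed that width at least $d$ is necessary for every activation. Written as an ordinary network, their construction still has $O(d^2)$ neurons and depth $11$; see \cite[Table~1]{CWW26}. Every uniform result for a continuous activation in that table has the neuron bound $O(d^2)$.

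Smaller networks are known when the activation may jump or the error is measured in $L^p$. The three-layer scheme of locating a cell, transforming its address, and decoding a value appears in \cite{SYZ21}, with floor and step functions and a growing width. Cheng, Wang, and Wang \cite{CWW26} reach widths $(d,1,2)$ with a discontinuous elementary activation. They reach $(d,1)$ with a piecewise constant lookup activation, a continuous version of which works in $L^p$. Li, Shen, Yang, and Zhang \cite{LSYZ26} replace the softsign branch by $2^t-1$ and obtain $L^p$ approximation with widths $(2d+1,d+1,1,1)$, together with parameter bounds. We follow the same three-stage scheme. The additional difficulty in Theorem~\ref{thm:three} is to control the transitions between cells, which a continuous network cannot avoid, without spending another layer.

Negative results are available for rational and spline activations \cite{ALRV} and for piecewise Pfaffian ones \cite{Yar21}. They do not cover a periodic branch. The closest precedent for Theorem~\ref{thm:two} is due to Yarotsky \cite{Yar23}. By studying limit points, he exhibits families that fit all finite data sets but are not dense. One of them consists of two-hidden-layer sine networks with a single neuron in the second layer. Theorem~\ref{thm:two} establishes this behavior for the EUAF with any fixed number of neurons in both layers.

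\medskip
Section~\ref{sec:ideas} fixes notation and explains the arguments. Section~\ref{sec:three} contains the three-layer constructions. Theorems~\ref{thm:two} and~\ref{thm:width} are proved in Sections~\ref{sec:two} and~\ref{sec:width}, and Section~\ref{sec:end} lists what remains open.

\section{Notations and Proof Ideas}\label{sec:ideas}

\subsection{Notations}

\begin{itemize}
\item The fractional part is $\{t\}=t-\lfloor t\rfloor$, taken entrywise for vectors.
\item Intervals have positive length. A \emph{box} is a product of compact intervals.
\item A rational function has \emph{degree at most $D$} if it is a quotient of two real polynomials of degree at most $D$.
\item A function $F:\R^k\to\R$ has \emph{cost at most $M$} if it is computed from its variables and arbitrary real constants by at most $M$ operations. Each operation is a sum, a product, a reciprocal (with $1/0:=0$), or the step $t\mapsto\mathbf 1_{t\ge0}$. Case distinctions by inequalities can be expressed in this way. On $[-C,C]$, both $\{t\}$ and $\tau(t)$ agree with functions whose cost depends only on $C$.
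\end{itemize}

The functions $\sigma$ and $\tau$ are $1$-Lipschitz. On a bounded set, a single neuron computes $\tau$ (add a large even bias) or the identity (rescale into $[0,1]$ and back). We use both facts without further comment. A single neuron also computes a reciprocal:
\begin{equation}\label{eq:recip}
1+\sigma(1-t)=1/t\quad\text{for }t\ge1 .
\end{equation}

\subsection{Key Ideas of Proving Theorems~\ref{thm:three} and~\ref{thm:two}}

The values of the target are stored in one weight, by the point-fitting method of \cite{Yar21,SYZ22}.

\begin{lemma}\label{lem:fit}
Let $t_1,\dots,t_r\ge0$ be distinct, and let $\alpha\ge1$ be transcendental over $\Q(t_1,\dots,t_r)$. For any $y_1,\dots,y_r\in\R$ and $\delta>0$ there is $w\in\R$ with $\tau\big(\frac{w}{\alpha+t_i}-y_i\big)<\delta$ for all $i$.
\end{lemma}

\begin{proof}
If $\sum_i\lambda_i/(\alpha+t_i)=0$ with $\lambda_i\in\Q$, then $\sum_i\lambda_i/(z+t_i)$ vanishes identically, so all its residues $\lambda_i$ are zero. The numbers $1/(\alpha+t_i)$ are therefore linearly independent over $\Q$. By Kronecker's theorem, the line in this direction is dense in $(\R/2\Z)^r$.
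\end{proof}

For Theorem~\ref{thm:three}, the first layer computes the address of $\x$ in each of $n$ shifted grids. The second layer converts the addresses into numbers $u_1,\dots,u_n$. If $\x$ is not in a transition zone of grid $\ell$, then $u_\ell$ is close to $f(\x)$ modulo $2$. Otherwise $u_\ell$ is uncontrolled. Decoding $\tau(u_\ell)$ and then multiplying by a cutoff $v_\ell$ would require more layers. We put the cutoffs inside the triangular wave instead, so that one layer both decodes and combines.

\begin{lemma}\label{lem:glue}
Let $u_1,\dots,u_n\in\R$ and $v_1,\dots,v_n\ge0$. Put $V_0=0$, $V_\ell=v_1+\dots+v_\ell$, and
\begin{equation}\label{eq:glue}
\Phi=\frac12\tau(V_n)-\frac12\sum_{\ell=1}^n\big[\tau(V_\ell-u_\ell)-\tau(V_{\ell-1}-u_\ell)\big].
\end{equation}
If $0\le y\le V_n\le1$, then $|\Phi-y|\le\sum_{\ell=1}^n\min\big(v_\ell,\tau(u_\ell-y)\big)$.
\end{lemma}

\begin{proof}
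The function $D_\ell(u)=\tau(V_\ell-u)-\tau(V_{\ell-1}-u)$ is $2$-periodic and $2$-Lipschitz, and $|D_\ell|\le v_\ell$. Hence $|D_\ell(u_\ell)-D_\ell(y)|\le2\min(v_\ell,\tau(u_\ell-y))$. The sum $\sum_\ell D_\ell(y)$ telescopes to $\tau(V_n-y)-\tau(-y)=V_n-2y$. Since $\tau(V_n)=V_n$, the bound follows.
\end{proof}

The cutoffs need not sum to one, so each of them costs a single neuron. The superposition theorem is not used.

Lemma~\ref{lem:fit} also shows why Theorem~\ref{thm:two} cannot be proved by testing at finitely many fixed points. If an affine function $\lambda\ge0$ separates these points, then the two-layer network $\tau(w/(\alpha+\lambda(\x)))$ approximates arbitrary values in $[0,1]$ on them. We therefore work on whole intervals. A univariate two-layer network turns out to be a function of bounded cost of $x$ and of finitely many rational phases taken modulo $1$. Along a sequence of networks, the phases split into a slowly varying part and an equidistributed part. Such splittings are familiar from equidistribution theory; see, for example, \cite{GT12}. The equidistributed phases can be frozen without changing the limit, and what remains is locally rational.

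\section{Proofs of Theorems~\ref{thm:three} and~\ref{thm:Lp}}\label{sec:three}

Let $q=2^r\ge4$. Denote by $\mathcal P_q$ the space of continuous $1$-periodic functions that are affine between consecutive points of $q^{-1}\Z$. The following lemma lets all grids share one first layer.

\begin{lemma}\label{lem:span}
The space $\mathcal P_q$ is spanned by the constant $1$ and the $q-1$ waves
\[
t\mapsto\tau\big(2^k(t-i/q)\big),\qquad 1\le k\le r,\quad 0\le i<q/2^k .
\]
\end{lemma}

For $0\le i<q$, define a transition zone and a staircase by
\[
J_i=\big[\tfrac iq,\tfrac{i+1}q\big]+\Z,\qquad s_i(t)=q\int_0^t\mathbf 1_{J_i}(z)\,dz .
\]
The staircase is nondecreasing, fixes the integers, and is integer-valued outside $J_i$. The function $s_i(t)-t$ belongs to $\mathcal P_q$ and has absolute value at most $1$. Let $\beta_i\in\mathcal P_q$ equal $1$ at the points of $q^{-1}\Z$ in $J_i$ and $0$ at the other points of $q^{-1}\Z$. Then $\beta_i\ge0$, and $\beta_i=1$ on $J_i$.

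We call a list $\bm c_1,\dots,\bm c_n\in\{0,\dots,q-1\}^d$ \emph{admissible} if for every $\bm z\in\R^d$ there is $\ell$ with
\[
\sum_{j=1}^d\beta_{c_{\ell,j}}(z_j)\le\frac d{d+1}.
\]
This is a variant of the skirting sets studied in \cite{AIMV26}.

\begin{lemma}\label{lem:cover}
There is an admissible list with $n\le1+(1-3/q)^{-d}\,d\ln q$. If $q\ge2d+2$, there is one with $n=d+1$.
\end{lemma}

We first deduce Theorem~\ref{thm:three} and return to the two lemmas in Section~\ref{sec:lemmas}.

\subsection{Proof of Theorem~\ref{thm:three}}

Fix an admissible list of length $n$. We show that the widths
\begin{equation}\label{eq:widths}
\big(d(q-1)+1,\ 2n,\ 2n+1\big)
\end{equation}
suffice. Steps 1--3 build one layer each, and Step 4 chooses $q$ and $n$.

By affine changes of the input and output, we may assume that the cube is $[0,1]^d$ and that $0\le f\le\frac1{2n}$. Let $\delta>0$. Choose an integer $K\ge1$ such that $|f(\x)-f(\x')|\le\delta$ whenever $\|\x-\x'\|_\infty\le1/K$.

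\step{1}{Compute the addresses.}
Put $\iota(\bm z)=\sum_{j=1}^d(K+1)^{j-1}z_j$, which is injective on $\{0,\dots,K\}^d$. For $1\le\ell\le n$ define
\[
\bm k_\ell(\x)=\big(s_{c_{\ell,j}}(Kx_j)\big)_{j=1}^d,\qquad
I_\ell(\x)=\iota(\bm k_\ell(\x))\ge0,\qquad
B_\ell(\x)=\sum_{j=1}^d\beta_{c_{\ell,j}}(Kx_j).
\]
The first layer evaluates the $q-1$ waves of Lemma~\ref{lem:span} at each $Kx_j$. One more neuron carries $\iota(K\x)$. Every $I_\ell$ and every $B_\ell$ is an affine function of these $d(q-1)+1$ outputs.

If $B_\ell(\x)<1$, then $Kx_j\notin J_{c_{\ell,j}}$ for all $j$. In that case
\begin{equation}\label{eq:good}
\bm k_\ell(\x)\in\{0,\dots,K\}^d\quad\text{and}\quad\|\x-\bm k_\ell(\x)/K\|_\infty\le1/K .
\end{equation}

\step{2}{Compute the encoded values and the cutoffs.}
Lemma~\ref{lem:fit} with $\alpha=\pi$ gives $w$ such that
\[
\tau\Big(\frac w{\pi+\iota(\bm k)}-f(\bm k/K)\Big)<\delta\quad\text{for all }\bm k\in\{0,\dots,K\}^d .
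\]
The $2n$ neurons of the second layer produce
\[
u_\ell=w\big(1+\sigma(1-\pi-I_\ell)\big)=\frac w{\pi+I_\ell},\qquad
v_\ell=\frac1{2n}\Big(1+\sigma\Big(\frac{d-(d+1)B_\ell}{\delta}\Big)\Big).
\]
If $B_\ell(\x)<1$, then \eqref{eq:good} gives $\tau(u_\ell(\x)-f(\x))\le2\delta$. If $B_\ell(\x)\ge1$, the argument of $\sigma$ in $v_\ell$ is at most $-1/\delta$, and \eqref{eq:recip} gives $v_\ell(\x)\le\delta$. Thus, throughout the cube,
\begin{equation}\label{eq:min}
\min\big(v_\ell,\tau(u_\ell-f)\big)\le2\delta\quad\text{for every }\ell .
\end{equation}
We always have $0<v_\ell\le1/n$. By admissibility, at each point the argument of $\sigma$ in some $v_\ell$ is nonnegative, and then $v_\ell\ge\frac1{2n}$. Therefore $0\le f\le v_1+\dots+v_n\le1$.

\step{3}{Decode and combine.}
Define $\phi$ by \eqref{eq:glue}. This formula applies $\tau$ to $2n+1$ bounded affine functions of the second-layer outputs, so $\phi$ has the widths \eqref{eq:widths}. Lemma~\ref{lem:glue} and \eqref{eq:min} yield $|\phi-f|\le2n\delta$ on the whole cube. The widths do not depend on $f$ or $\delta$, and $\delta$ is arbitrary.

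\step{4}{Count the neurons.}
For (i), let $q$ be the least power of two with $q\ge2d+2$. The even number $q/2$ is less than $2d+2$, so $q\le4d$. Take $n=d+1$ from Lemma~\ref{lem:cover}, and add unused neurons if necessary.

For (ii), let $d\ge2$ and let $q$ be the least power of two with $q\ge3+4d/\ln d$. Then $N_1\le dq\le8d^2/\ln d+6d$. Moreover,
\[
(1-3/q)^{-d}=\Big(1+\frac3{q-3}\Big)^d\le e^{3d/(q-3)}\le d^{3/4}.
\]
Lemma~\ref{lem:cover} gives $n\le1+d^{7/4}\ln q$, so $N_2+N_3=o(d^2/\ln d)$. \qed

\subsection{Proofs of Lemmas~\ref{lem:span} and~\ref{lem:cover}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
The waves lie in $\mathcal P_q$, and $\dim\mathcal P_q=q$. It is thus enough to show that $1$ and the functions $\psi_{k,i}(t)=\tau(2^k(t-i/q))-\frac12$ are linearly independent. Suppose that $c+\sum_{k,i}c_{k,i}\psi_{k,i}=0$ with some $c_{k,i}\ne0$, and take the least $k$ for which this happens. Translation by $2^{-k}$ changes the sign of each $\psi_{k,i}$, because $\tau(t+1)=1-\tau(t)$. It fixes every $\psi_{k',i}$ with $k'>k$. Subtracting the translated relation gives $\sum_ic_{k,i}\psi_{k,i}=0$. The corners of $\psi_{k,i}$ form the set $i/q+2^{-k}\Z$, and these sets are disjoint for $0\le i<q/2^k$. Hence $c_{k,i}=0$ for all $i$, a contradiction.
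\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Each $\bm z$ lies in $J_{m_1}\times\dots\times J_{m_d}$ for some $\bm m\in\{0,\dots,q-1\}^d$. If $c_j-m_j\not\equiv0,\pm1\pmod q$ for all $j$, then $\sum_j\beta_{c_j}(z_j)=0$. A uniformly random $\bm c$ has this property with probability $p=(1-3/q)^d$. For $n$ independent choices, the probability that all of them fail for some $\bm m$ is at most $q^de^{-pn}$. This is less than $1$ when $n=1+\lfloor p^{-1}d\ln q\rfloor$.

If $q\ge2d+2$, take the vectors $(2i,\dots,2i)$ for $0\le i\le d$. Since $\beta_0+\beta_2+\dots+\beta_{q-2}=1$, the $d+1$ sums $\sum_j\beta_{2i}(z_j)$ add up to at most $d$. One of them is at most $d/(d+1)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:Lp} and Corollary~\ref{cor:class}}

\begin{proof}[Proof of Theorem~\ref{thm:Lp}]
It suffices to treat a continuous $f:[0,1]^d\to[0,1]$. Given $\delta>0$, choose $K$ as before. For $0<\rho<1/K$, consider the difference of two waves with nearly equal periods,
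\[
g(t)=\frac1\rho\Big[(1+\rho)\,\tau\Big(\frac t{1+\rho}\Big)-\tau(t)\Big].
\]
Let $k\in\{0,\dots,K-1\}$ and $t\in[k(1+\rho),k+1]$. Both $t$ and $t/(1+\rho)$ lie in $[k,k+1]$. Hence $g(t)=-k$ for even $k$, and $g(t)=k+1$ for odd $k$. It follows that
\[
I(\x)=\sum_{j=1}^d(2K+1)^{j-1}\big(K+g(Kx_j)\big)
\]
is constant on each box $Q_{\bm k}=\prod_j[k_j(1+\rho)/K,(k_j+1)/K]$, and that its values on these boxes are distinct nonnegative integers. The boxes cover the cube up to measure $dK\rho$.

The network $\phi=\tau\big(w(1+\sigma(1-\pi-I))\big)$ has widths $(2d,1,1)$ and takes values in $[0,1]$. By Lemma~\ref{lem:fit} we can choose $w$ so that $|\phi-f(\bm k/K)|<\delta$ on every $Q_{\bm k}$. Then $\|\phi-f\|_{L^p}^p\le(2\delta)^p+dK\rho$. Choose first $\delta$ and then $\rho$ small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
We use the rounding argument of \cite{SYZ22}. Take a positive integer $m$ with all $mr_j\in\Z$. By the Tietze extension theorem and Theorem~\ref{thm:three}, there is a three-layer network $\phi$ with $2mr_j<\phi<2mr_j+1$ on each $E_j$. Then $(\phi-\tau(\phi))/(2m)=r_j$ on $E_j$, and this expression needs one more layer of two neurons.
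\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{sec:two}

We need two lemmas. The first removes the nesting of triangular waves in a two-layer network.

\begin{lemma}\label{lem:normal}
For each $N$ there are $m$ and $M$ with the following property. Every univariate EUAF network $\phi$ with hidden widths $(N,N)$ can be written as
\[
\phi(x)=F\big(x,\{\bm\gamma(x)\}\big)\quad\text{away from the poles of }\bm\gamma,
\]
where $\bm\gamma$ is a vector of $m$ rational functions of degree at most $M$, and $F$ has cost at most $M$.
\end{lemma}

The second is a compactness statement that requires no bound on coefficients.

\begin{lemma}\label{lem:compact}
\textup{(a)} Let $R_n$ be rational functions on $\R^k$ of degree at most $D$. After passing to a subsequence, there is a nonzero polynomial $Z$ such that, locally uniformly on the set $Z\ne0$, either $|R_n|\to\infty$ or $R_n$ converges to a rational function of degree at most $D$. On each compact subset of this set and for large $n$, the function $R_n$ has no poles, and it has no zeros unless all $R_n$ vanish identically.

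\textup{(b)} Let $F_n:\R^k\to\R$ have uniformly bounded cost. Every box contains a box on which, along a subsequence, either $|F_n|\to\infty$ uniformly or $F_n$ converges uniformly to a rational function without poles.
\end{lemma}

Their proofs are in Sections~\ref{sec:normal} and~\ref{sec:compact}.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
A subsequence converges almost everywhere. By Fubini's theorem, it converges in measure on almost every segment parallel to the $x_1$-axis. So we may assume $d=1$. Adding identity or unused neurons, we may also assume that the networks $\phi_n\to f$ have hidden widths $(N,N)$. Write $\phi_n(x)=F_n(x,\{\bm\gamma_n(x)\})$ as in Lemma~\ref{lem:normal}, and fix an interval $I\subseteq[a,b]$.

\step{1}{Separate the slow and the fast phases.}
Apply Lemma~\ref{lem:compact}(a) to the derivatives $\bm\nu\cdot\bm\gamma_n'$ for all $\bm\nu\in\Z^m$, and take a diagonal subsequence. For each $\bm\nu$ we obtain a finite set $Z_\nu$ outside which, locally uniformly, either $\bm\nu\cdot\bm\gamma_n'$ converges or its modulus tends to infinity. Call $\bm\nu$ \emph{slow} in the first case.

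The slow vectors form a subgroup $\Gamma$ of $\Z^m$. If a nonzero multiple of $\bm\nu$ is slow, then so is $\bm\nu$. Thus $\Z^m/\Gamma$ is torsion-free, and $\Z^m$ has a basis $\bm\nu_1,\dots,\bm\nu_m$ in which $\bm\nu_{r+1},\dots,\bm\nu_m$ form a basis of $\Gamma$. Put
\[
\bm\zeta_n=(\bm\nu_1\cdot\bm\gamma_n,\dots,\bm\nu_r\cdot\bm\gamma_n).
\]
If $r=0$, the corresponding variables below are simply absent.

Choose a compact interval $J\subseteq I$ that avoids $Z_{\nu_1},\dots,Z_{\nu_m}$. For large $n$, no $\bm\nu_i\cdot\bm\gamma_n$ has a pole in $J$, and hence neither does $\bm\gamma_n$. For $i>r$ the derivatives of $\bm\nu_i\cdot\bm\gamma_n$ are uniformly bounded on $J$. There are therefore integers $k_{n,i}$ such that the rational functions $\bm\nu_i\cdot\bm\gamma_n-k_{n,i}$ are uniformly bounded on $J$.

Modulo $1$, each entry of $\bm\gamma_n$ is a fixed integer combination of these bounded functions and of the entries of $\{\bm\zeta_n\}$. The combination is bounded independently of $n$, so its fractional part can be taken at bounded cost. Consequently
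\begin{equation}\label{eq:G}
\phi_n(x)=G_n\big(x,\{\bm\zeta_n(x)\}\big)\quad\text{for }x\in J,
\end{equation}
where the functions $G_n$ have uniformly bounded cost.

\step{2}{Show that the fast phases equidistribute.}
Let $\bm\mu\in\Z^r$ be nonzero and put $g_n=\bm\mu\cdot\bm\zeta_n$. Then $g_n=\bm\nu\cdot\bm\gamma_n$ for some $\bm\nu\notin\Gamma$. Let $J'\subseteq J$ be a compact interval that avoids $Z_\nu$. The rational function $1/g_n'$ has bounded degree, so it has a bounded number of intervals of monotonicity. Integration by parts gives, for large $n$,
\[
\Big|\int_{J'}e^{2\pi\mathrm i g_n(x)}\,dx\Big|
\le\frac1\pi\max_{J'}\frac1{|g_n'|}+\frac1{2\pi}\int_{J'}\Big|\Big(\frac1{g_n'}\Big)'\Big|\,dx
\le\frac C{\min_{J'}|g_n'|}\longrightarrow0 .
\]
By removing small neighborhoods of the finitely many points of $Z_\nu$, we see that the integral tends to zero for every interval $J'\subseteq J$.

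Thus all nontrivial Fourier coefficients of the distribution of $\bm\zeta_n$ modulo $\Z^r$ on $J'$ tend to zero. By Weyl's criterion, these distributions converge weakly to the uniform one. For every box $Y\subseteq(0,1)^r$ we get
\begin{equation}\label{eq:equi}
\operatorname{meas}\big(x\in J':\{\bm\zeta_n(x)\}\in Y\big)\longrightarrow\operatorname{meas}(J')\operatorname{meas}(Y)>0 .
\end{equation}

\step{3}{Freeze the fast phases.}
By Lemma~\ref{lem:compact}(b), along a subsequence and on a box $J_0\times Y_0\subseteq J\times(0,1)^r$, either $|G_n|\to\infty$ uniformly or $G_n$ converges uniformly to a continuous rational function $G$.

Fix an interior point $(x_0,\bm y_0)$ of this box and a small $\rho>0$. By \eqref{eq:G}, \eqref{eq:equi}, and convergence in measure, for every large $n$ there is $x_n$ with
\[
|x_n-x_0|\le\rho,\qquad
\|\{\bm\zeta_n(x_n)\}-\bm y_0\|_\infty\le\rho,\qquad
\big|G_n\big(x_n,\{\bm\zeta_n(x_n)\}\big)-f(x_n)\big|\le\rho .
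\]
Since $f$ is bounded, this rules out $|G_n|\to\infty$. Letting $n\to\infty$ and then $\rho\to0$ gives $f(x_0)=G(x_0,\bm y_0)$. Now keep $\bm y_0$ fixed and vary $x_0$. We conclude that $f$ is rational on the interior of $J_0\subseteq I$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:normal}}\label{sec:normal}

Write
\[
\phi=c_0+\sum_{i=1}^Nc_i\sigma(u_i),\qquad u_i=A_{i,0}+\sum_{j=1}^NA_{i,j}\sigma(\lambda_j),
\]
with $\lambda_j$ affine in $x$. Put $k_j=\lfloor\lambda_j/2\rfloor$ and $\theta_j=\{\lambda_j/2\}$. Each first-layer neuron is in one of three states:
\[
\sigma(\lambda_j)=\begin{cases}
\lambda_j/(1-\lambda_j), & \lambda_j<0,\\
\lambda_j-2k_j=2\theta_j, & \lambda_j\ge0,\ \theta_j\le\frac12,\\
2+2k_j-\lambda_j=2-2\theta_j, & \lambda_j\ge0,\ \theta_j>\frac12 .
\end{cases}
\]
The state vector $s\in\{1,2,3\}^N$ and the numbers $u_i$ are therefore computed from $(x,\bm\theta)$ at a cost depending only on $N$.

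It remains to compute $\tau(u_i)$, whose argument may be arbitrarily large. Wherever the state is $s$, the same formulas give
\[
u_i/2=R_{i,s}(x)+\sum_j\kappa_{i,s,j}\,k_j ,
\]
with real constants $\kappa_{i,s,j}$ and a rational function $R_{i,s}$ of degree at most $N+1$. Since the $k_j$ are integers, replacing $\kappa_{i,s,j}$ by its fractional part does not change the right side modulo $1$. Define the rational functions
\[
\gamma_{i,s}=R_{i,s}+\tfrac12\sum_j\{\kappa_{i,s,j}\}\lambda_j .
\]
Substituting $k_j=\lambda_j/2-\theta_j$, we obtain in state $s$
\[
\tau(u_i)=\tau\Big(2\{\gamma_{i,s}(x)\}-2\sum_j\{\kappa_{i,s,j}\}\theta_j\Big).
\]
The argument on the right lies in $[-2N,2]$, where $\tau$ has bounded cost.

Let $\bm\gamma$ list the $N$ functions $\lambda_j/2$ and the $N3^N$ functions $\gamma_{i,s}$. Distinguishing the states $s$ and the sign of $u_i$, we compute each $\sigma(u_i)$, and hence $\phi$, from $(x,\{\bm\gamma(x)\})$ at a cost depending only on $N$. \qed

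\subsection{Proof of Lemma~\ref{lem:compact}}\label{sec:compact}

(a) Write $R_n=c_nP_n/Q_n$, where $c_n\ge0$ and the polynomials $P_n,Q_n$ have degree at most $D$ and coefficient vectors of norm one. Along a subsequence, $P_n\to P$, $Q_n\to Q$, $c_n\to c\in[0,\infty]$, and the $c_n$ are either all zero or all positive. The polynomial $Z=PQ$ has the required properties.

(b) Up to the values of the constants, there are finitely many computations of a given cost. We may thus assume that all $F_n$ use the same one. We follow its operations in order, passing to subsequences and smaller boxes so that each intermediate result is a rational function of bounded degree without poles on the current box.

Sums and products preserve this property. Before taking the reciprocal or the step of an intermediate result $R_n$, use (a) to arrange that $R_n$ either vanishes identically or has no zeros on the box. Its reciprocal is then rational without poles, and its step is constant. A last application of (a), to the output, finishes the proof. \qed

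\section{Proof of Theorem~\ref{thm:width}}\label{sec:width}

\subsection{Width $d+2$ Is Sufficient}

We use the register model of Kidger and Lyons \cite{KL20}. Intermediate results are added to a register and later subtracted again, as in the programs of Ben-Or and Cleve \cite{BC92}. Storing them at different scales allows a single register to serve all three layers.

Use $d$ neurons to carry $\x$ and one to carry a register $y$, initially zero. With the remaining neuron, one layer performs any update
\[
y\leftarrow y+c\,\sigma(\lambda(\x,y))+c',\qquad\lambda\text{ affine}.
\]
Let $\phi$ have the widths in Theorem~\ref{thm:three}(i). Write
\[
\phi=c_0+\sum_{i=1}^{N_3}c_i\sigma(h_i),\qquad h_i=A_{i,0}+\sum_{k=1}^{N_2}A_{i,k}\sigma(g_k),
\]
where each $g_k$ is a network with one hidden layer of width $N_1$. Let $t>0$ be small. The constants in the $O$-terms below may depend on $\phi$, but not on $\x$ or $t$.

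First, $N_1$ layers add $\pm g_k(\x)$ to $y$ exactly.

Next, suppose that $y=O(t^2)$. Add $g_k$, perform $y\leftarrow y\pm t^2A_{i,k}\sigma(y)$, and subtract $g_k$. Since $\sigma$ is Lipschitz, the net change is $\pm t^2A_{i,k}\sigma(g_k)+O(t^4)$, and $y$ is again $O(t^2)$. Doing this for all $k$ and including the bias, we add $\pm t^2h_i+O(t^4)$ in $N_2(2N_1+1)$ layers.

Finally, suppose that $y=O(t^3)$. Add $t^2h_i$ in the way just described, so that $y/t^2=h_i+O(t)$. Perform $y\leftarrow y+t^3c_i\sigma(y/t^2)$, and subtract $t^2h_i$ in the same way. The net change is $t^3c_i\sigma(h_i)+O(t^4)$, and $y$ is again $O(t^3)$.

After all $i$ have been treated, $c_0+y/t^3=\phi+O(t)$ uniformly. The depth is
\[
L_d=N_3\big(2N_2(2N_1+1)+1\big)=O(d^4),
\]
independently of $t$. Hence $\phi$ lies in the closure of $\HH_d(d+2,L_d)$, which is dense by Theorem~\ref{thm:three}. \qed

\subsection{Width $d$ Is Not Sufficient}

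Call $(-\infty,0)$ and $(k,k+1)$, $k=0,1,\dots$, the \emph{pieces} of $\sigma$. On each piece, $\sigma$ is rational with nonzero derivative. Fix $L$. There is $D=D(d,L)$ such that, in a network of width $d$ and depth $L$, a pre-activation or the output is rational of degree at most $D$ on any box where each neuron of the earlier layers stays in one piece.

The idea is that a neuron which does not stay in one piece folds the domain and forces the target to have a symmetry. We first choose a target without such symmetries. We use standard facts on semialgebraic sets \cite{BCR98}: they have finitely many isolated points, projections and closures do not increase their dimension, and a set whose projection has dimension at most $p$ and whose fibers have dimension at most $p'$ has dimension at most $p+p'$.

\step{1}{Choose the target.}
Let $\mathcal A\subseteq(\R^d)^{2M}$ consist of the tuples $(\bm y_i,\bm z_i)_{i=1}^M$ with the following property. There are a rational map $\bm u=(u_1,\dots,u_d)$, with entries of degree at most $D$, and an affine function $\lambda$ such that, for every $i$:
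\begin{itemize}
\item $\bm y_i$ is an isolated solution of $u_2=\dots=u_d=0$, $\lambda=i$;
\item $\bm z_i$ is an isolated solution of $\bm u(\bm z)=-\bm u(\bm y_i)$.
\end{itemize}
These conditions are semialgebraic, and each $(\bm u,\lambda)$ gives finitely many tuples. So $\dim\mathcal A\le C$, where $C$ is the number of coefficients of $(\bm u,\lambda)$ and does not depend on $M$. Fix $M>\max(C,D)$. Let $\mathcal A'$ be the set of tuples in the closure of $\mathcal A$ in which each $\bm y_i$ differs from the other $2M-1$ points. Then $\dim\mathcal A'\le C$.

Let $\Pi$ be the space of polynomials of degree at most $2M$. For a tuple in $\mathcal A'$, the equations
\begin{equation}\label{eq:sym}
f(\bm y_i)=f(\bm z_i),\qquad i=1,\dots,M,
\end{equation}
are independent linear conditions on $f\in\Pi$. Indeed, a product of $2M-1$ affine functions can be nonzero at $\bm y_i$ and zero at all the other points. The polynomials that satisfy \eqref{eq:sym} for some tuple in $\mathcal A'$ therefore form a set of dimension at most $C+\dim\Pi-M<\dim\Pi$. Choose $f$ of degree exactly $2M$ outside this set.

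\step{2}{Locate a fold.}
Suppose that $\phi_n\in\HH_d(d,L)$ converges uniformly to $f$. After padding and a small perturbation, we may assume that there are $L$ hidden layers, each with $d$ neurons and an invertible weight matrix.

Go through the neurons in the order of the layers. For each, pass if possible to a subsequence and a smaller box on which its pre-activation stays in one piece; the piece may depend on $n$. If this succeeded for all neurons, Lemma~\ref{lem:compact}(a) would make $f$ rational of degree at most $D$ on a box. This is impossible because $\deg f>D$.

So the procedure stops, on some box $U$, at a neuron that we may number first in its layer. On $U$, the pre-activation vector $\bm u_n$ of that layer is rational of degree at most $D$ and has an invertible Jacobian. By Lemma~\ref{lem:compact}(a), we may assume that $u_{n,1}$ has no zeros on $U$. Since the procedure stopped, $u_{n,1}>0$ on $U$ for large $n$. For the same reason, every box in $U$ contains, for large $n$, a point where $u_{n,1}$ is an integer.

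The nonvanishing vector field $\bm X_n=(D\bm u_n)^{-1}\bm e_1$ is rational of bounded degree. Normalize its numerator vector and its denominator as in Section~\ref{sec:compact}. On a smaller box and along a subsequence, its direction then converges uniformly to a continuous field of unit vectors. Shrinking $U$ once more, we find a unit vector $\bm v$ with
\begin{equation}\label{eq:cone}
\bm v\cdot\bm X_n\ge\tfrac12\|\bm X_n\|_2\quad\text{on $U$ for large $n$}.
\end{equation}
Choose $\rho>0$ and points $\bm p_n\in U$, at distance more than $2\rho$ from $\partial U$, with $u_{n,1}(\bm p_n)\in\Z$.

\step{3}{Derive a forbidden symmetry.}
Let $\bm\xi_n$ be the integral curve of $\bm X_n$ with $\bm\xi_n(0)=\bm p_n$. While it stays in $U$, we have $\bm u_n(\bm\xi_n(t))=\bm u_n(\bm p_n)+t\bm e_1$. Since $u_{n,1}>0$ and $\tau$ is symmetric about every integer, the layer has the same output at $\bm\xi_n(t)$ and $\bm\xi_n(-t)$. Hence
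\begin{equation}\label{eq:fold}
\phi_n(\bm\xi_n(t))=\phi_n(\bm\xi_n(-t)).
\end{equation}

By \eqref{eq:cone}, the function $h_n(t)=\bm v\cdot(\bm\xi_n(t)-\bm p_n)$ has derivative at least $\frac12\min_U\|\bm X_n\|_2>0$, and $\|\bm\xi_n(t)-\bm p_n\|_2\le2|h_n(t)|$. There is thus a first $t_n>0$ with $\max(h_n(t_n),-h_n(-t_n))=\rho$, and the curve stays in $U$ for $|t|\le t_n$. Passing to a subsequence, and reversing both $t$ and $\bm v$ if necessary, we may assume $h_n(t_n)=\rho$.

Define $t_{n,i}\in(0,t_n]$ by $h_n(t_{n,i})=i\rho/M$, and put $\bm y_i=\bm\xi_n(t_{n,i})$ and $\bm z_i=\bm\xi_n(-t_{n,i})$. This tuple belongs to $\mathcal A$, with
\[
\bm u=\bm u_n-\bm u_n(\bm p_n),\qquad\lambda(\x)=M\,\bm v\cdot(\x-\bm p_n)/\rho .
\]
The solutions are isolated because $D\bm u_n$ is invertible and $\bm v\cdot\bm X_n\ne0$. Moreover, $\lambda(\bm y_i)=i$ and $\lambda(\bm z_i)<0$, and the gradient of $\lambda$ does not depend on $n$. Every limit point of these tuples therefore lies in $\mathcal A'$. By \eqref{eq:fold} and uniform convergence it satisfies \eqref{eq:sym}, contrary to the choice of $f$. \qed

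\section{Conclusion}\label{sec:end}

EUAF networks of fixed size need exactly three hidden layers to be dense, in the uniform norm and in $L^p$. At this depth, $O(d^2/\log d)$ neurons suffice for uniform approximation and $2d+2$ suffice in $L^p$. With a larger depth that depends only on $d$, the least width for uniform approximation is $d+1$ or $d+2$.

Two questions are left open. We have not decided between these two widths, and we have not proved that the order $d^2/\log d$ is necessary at depth three.

\end{document}
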